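\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\MA}{\textsc{MaxAgree}}
\newcommand{\UA}{\textsc{UniformAgree}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Note on a Third Hardness Class\\ for Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $\cS$-\MA{}, each pair among $n$ vertices carries a signed weight from a set $\cS$, and one seeks a clustering that agrees with as much weight as possible. Two kinds of behavior are known. The set $\{-1,1\}$ admits a PTAS. Sets containing $0$ and moderate weights of both signs are, by a theorem of Tan, exactly as hard as arbitrary weights. We ask whether anything lies in between once the weight $0$ is unavailable, and find that something does. The sets $\{-n^c,1\}$ with $0<c<1$ all have the same approximation threshold.\footnote{All approximation factors in this note are at least $1$.} We give a $(6/5+\epsilon)$-approximation for them, where the best previous factor was $1.279\ldots$, and we prove hardness within $10/9-\epsilon$. Arbitrary weights are known to be hard within $1.246$, so this is a third class. More generally, whenever the positive weights are at most a constant times the smallest absolute weight, the threshold is at least $10^{-3}$ below the (still unknown) threshold for arbitrary weights, whatever the constant is. The lower bounds and the separations assume the Unique Games Conjecture and $\mathcal{NP}\neq\mathcal{RP}$.
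\end{abstract}

\section{Introduction}

Correlation clustering, introduced by Bansal, Blum and Chawla \cite{BBC}, groups objects on the basis of pairwise judgments. A positive weight on a pair recommends placing it inside a cluster, a negative weight recommends separating it, and the absolute value records the confidence of the judge. \MA{} maximizes the total confidence of the recommendations that are followed. In $\cS$-\MA{} the judge must take every weight from a set $\cS$.

For $\cS=\{-1,1\}$ there is a PTAS \cite{BBC}. For arbitrary weights, Charikar, Guruswami and Wirth \cite{CGW} proved APX-hardness and obtained the factor $1/0.7664$. Swamy \cite{Swamy} improved this to $1/0.7666$, and Garc\'ia-Soriano and Miyauchi \cite{GM} recently reached $1/0.7818$. Tan \cite{Tan} showed that the choice of $\cS$ hardly matters: if $\cS$ has weights of both signs, of absolute value between $1$ and $O(n^{1/2-\delta})$, then it is exactly as hard as the general problem. His standing assumption is that $0\in\cS$, that is, the judge may abstain.

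Suppose the judge may not abstain. Does every weight set still either admit a PTAS or fall in the class of the general problem? We show that the answer is no, already within Tan's range of weights. Let $\lambda^*$ be the approximation threshold of the general problem. Take a finite set $\cS$ of weights of the form $an^c$, $0\le c<1$, with both signs present. Call a weight \emph{heavy} if it is of larger order than the smallest absolute value in $\cS$. Theorems \ref{thm:two} and \ref{thm:class} give the following picture.
\begin{center}
\begin{tabular}{l|l|l}
heavy weights & example & threshold\\ \hline
none & $\{-1,1\}$ & $1$\\
negative only & $\{-n^{1/3},-1,1,5\}$ & in $[10/9,\ \lambda^*-10^{-3}]$\\
both signs & $\{-1,0,1\}$ & $\lambda^*$
\end{tabular}
\end{center}
The middle row is our contribution. For its simplest members, the sets $\{-n^c,1\}$ with $0<c<1$, we also show that the threshold does not depend on $c$ and is at most $6/5$. The outer rows are routine, by the methods for dense instances \cite{FK} and by Tan's method respectively. We do not determine the exact thresholds in the middle row, nor do we settle the case in which only positive weights are heavy.

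Both families that we study have appeared in work on minimizing disagreements. The set $\{-W,1\}$ with $W\ge1$ gives the LambdaCC instances of Veldt, Gleich and Wirth \cite{VGW} with parameter at least $1/2$. Our upper bound for the middle row holds throughout the asymmetric error model of Jafarov, Kalhan, Makarychev and Makarychev \cite{JKMM}, for each fixed value of its parameter. For maximizing agreements with unbounded negative weights, we know of no earlier guarantee in either family better than the general one.

A statement marked (UG) assumes the Unique Games Conjecture \cite{Khot} and $\mathcal{NP}\ne\mathcal{RP}$. A proof of the conjecture has been announced \cite{OpenAI}, but we keep it as a hypothesis. Our point of comparison is the following result.

\begin{theorem}[\cite{GM}]\label{thm:GM}
Weighted \MA{} can be approximated within $1/0.7818<1.28$. Under (UG) it cannot be approximated within any constant below $1/0.802>1.246$.
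\end{theorem}

\section{Definitions and Notations}

We write $u\sim v$ when $u$ and $v$ share a cluster, and $w(C)$ for the total absolute weight of the pairs that agree with a clustering $C$. The optimum is at least half of the total absolute weight. \emph{Merging into $k$ clusters} means sending each cluster to one of $k$ groups at random. It preserves every positive agreement, and it preserves each negative one with probability $1-1/k$. Algorithms may be randomized and are judged by their expected value. We suppress the arbitrarily small errors from solving semidefinite programs and from rounding irrational numbers.

\begin{definition}[Threshold]
The threshold of a problem is the infimum of the constant factors achievable in polynomial time. We denote it by $\lambda(\cS)$ for $\cS$-\MA{} and by $\lambda^*$ for arbitrary weights.
\end{definition}

\begin{definition}[Heavy and light weights]
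A finite set $\cS$ is admissible if it has weights of both signs and each element is $an^c$ for rational constants $a$ and $0\le c<1$, where $n$ is the number of vertices. A weight $\gamma\in\cS$ is light if $|\gamma|=O(\min_{\gamma'\in\cS}|\gamma'|)$, and heavy otherwise.
\end{definition}

If $0\in\cS$, then every nonzero weight is heavy. The next problem represents the new class.

\begin{definition}[\UA]
The input consists of numbers $a_{uv}\ge0$ on the pairs of $n$ vertices and a number $b\ge0$. The goal is a clustering $C=\{C_1,C_2,\dots\}$ maximizing
\[
\val(C)=\sum_{\{u,v\}:\,u\not\sim v}a_{uv}+b\,s(C),\qquad s(C)=\sum_i(|C_i|/n)^2 .
\]
Its threshold is denoted by $\lambda_U$.
\end{definition}

\begin{definition}[Gaussian scheme]
A Gaussian scheme is a finitely supported distribution on finite measurable partitions of some $\mathbb R^d$. Its collision function $p(\rho)$ is the probability that two $\rho$-correlated standard Gaussian vectors lie in the same cell.
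\end{definition}

To apply a scheme to unit vectors $x_u$, map them to $\mathbb R^d$ by a standard Gaussian matrix and cluster them by cells. Then $\Pr[u\sim v]=p(\langle x_u,x_v\rangle)$. Expanding the indicators of the cells in Hermite polynomials gives
\begin{equation}\label{eq:series}
p(\rho)=\sum_{j\ge0}p_j\rho^j,\qquad p_j\ge0,\qquad \sum_jp_j=1 .
\end{equation}

The scheme $\mathrm{FJ}_k$ of Frieze and Jerrum \cite{FJ} partitions $\mathbb R^k$ by the largest coordinate. Call its collision function $P_k$. It is known \cite{GW95,GW04,KPW} that
\[
P_2(\rho)=\frac{\arccos(-\rho)}{\pi},\qquad
P_3(\rho)=\frac13+\frac{3}{4\pi^2}\Big(\arccos^2(-\rho)-\arccos^2\frac\rho2\Big),
\]
both of which are increasing, and that
\begin{equation}\label{eq:P23}
1-P_k(\rho)\ge\frac56\cdot\frac{k-1}{k}(1-\rho)\qquad
\Big(k\in\{2,3\},\ -\frac1{k-1}\le\rho\le1\Big).
\end{equation}
(The best constants in place of $5/6$ are $0.878\ldots$ and $0.836\ldots$.) For $\mathrm{FJ}_6$, symmetry gives $p_0=1/6$ and $p_1=\omega^2/5$, where $\omega=1.267\ldots$ is the expected maximum of six independent standard Gaussians. By \eqref{eq:series},
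\begin{equation}\label{eq:P6}
\tfrac16+0.32\rho\le P_6(\rho)\le\tfrac16+\tfrac56\rho\qquad(0\le\rho\le1).
\end{equation}

We also use \emph{decorrelated solutions}. Fix $k$ and $\epsilon>0$, and normalize the total absolute weight to $1$. By conditioning a Lasserre solution (\cite[Theorem 4.6 and Fact 4.3]{RT}; see also \cite{BRS}), one finds in polynomial time a distribution $\pi_u$ on $k$ labels for each vertex, and a coupling of $\pi_u$ and $\pi_v$ for each pair, with the following properties. Let $\rho_{uv}$ be the probability that the coupled labels are equal.
\begin{itemize}
\item There are unit vectors $x_u$ with $\langle x_u,x_v\rangle=\rho_{uv}$.
\item Give a positive pair the \emph{credit} $\rho_{uv}$ and a negative pair the credit $1-\rho_{uv}$. The weighted sum of the credits is at least $(1-1/k)\OPT-\epsilon$.
\item The average over all pairs of $\Delta_{uv}=|\rho_{uv}-\langle\pi_u,\pi_v\rangle|$ is at most $\epsilon$.
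\end{itemize}
If all absolute weights are within a constant factor of each other, drawing the labels independently from the $\pi_u$ gives the familiar PTAS.

\section{Main Theorems}

We first relate weight sets to $\lambda^*$ and $\lambda_U$ (Lemma \ref{lem:blow}). We then bound $\lambda_U$ from below (Lemma \ref{lem:hard}) and from above (Lemmas \ref{lem:cand} and \ref{lem:sizes}). Lemmas \ref{lem:scheme}--\ref{lem:gain} treat the whole middle row of the table. The first lemma adapts the duplicate-and-round argument of Tan \cite{Tan}.

\begin{lemma}\label{lem:blow}
Let $\cS$ be admissible.
\begin{enumerate}
\item[(a)] If $\cS$ has heavy weights of both signs, then $\lambda(\cS)=\lambda^*$.
\item[(b)] If $\cS$ has a heavy negative weight and a light positive weight, then $\lambda(\cS)\ge\lambda_U$.
\end{enumerate}
Moreover, $\lambda(\{-W,1\})\le\lambda_U$ for every $W=W(n)\ge1$.
\end{lemma}

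\begin{proof}
Fix $\epsilon>0$. Let $I$ be an instance on $n$ vertices, with $n$ large, of weighted \MA{} in (a) and of \UA{} in (b). Replace each vertex by $L=n^\ell$ copies, for a large constant $\ell$, and put $N=nL$. For a clustering $C$ of the copies, choosing a random copy of each vertex induces a solution of $I$. Let $\bar v(C)$ be its expected value, so that $\max_C\bar v(C)=\OPT(I)$.

We will normalize $I$ so that $\OPT(I)=\Theta(1)$, and give the pairs of copies independent random weights from $\cS$. For some scale $Z$ and constant $\delta>0$, these weights will be at most $Z/N^{1+\delta}$ in absolute value and will satisfy
\[
\E\,w(C)=Z\,(\bar v(C)+o(1))\quad\text{uniformly in }C.
\]
This suffices. By the Chernoff bound, $w(C)$ deviates from its mean by $\epsilon Z$ with probability $\exp(-\Omega(N^{1+\delta}))$. With high probability, none of the at most $N^N$ clusterings does so. A $\lambda$-approximation then yields a solution of $I$ with expected value at least $\OPT(I)/\lambda-O(\epsilon)$.

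(a) Normalize the total absolute weight of $I$ to $1$. Let $-\alpha<0<\beta$ be heavy, let $\gamma$ be light, and put $Z=L^2\min(\alpha,\beta)$. A copy of a pair of weight $x>0$ receives $\beta$ with probability $xZ/(\beta L^2)$. A copy of a pair of weight $x<0$ receives $-\alpha$ with probability $|x|Z/(\alpha L^2)$. All remaining pairs receive $\gamma$. For large $\ell$ these last pairs contribute at most $N^2|\gamma|=o(Z)$. The bound on the weights holds because all exponents lie in $[0,1)$.

(b) After scaling, the two weights are $1$ and $-W$, where $W=\Theta(N^c)$ and $0<c<1$. If a $\{-W,1\}$ instance on $N$ vertices has $m$ negative pairs, of which $C$ separates $m(C)$, then
\begin{equation}\label{eq:ident}
w(C)=(W+1)\,m(C)+\frac{N^2}{2}s(C)-\frac N2-m .
\end{equation}
Normalize $\sum a_{uv}=1$. We may assume $\epsilon\le b\le1/\epsilon$, since otherwise singletons or a single cluster are within $1+\epsilon$ of optimal. Put $Z=N^2/(2b)$. Each copy of $\{u,v\}$ receives $-W$ with probability $a_{uv}Z/((W+1)L^2)$, which is at most $1$ for large $\ell$. All remaining pairs receive $1$. Then $\E m=Z/(W+1)=o(Z)$, and $s(C)$ is within $1/n$ of the expected value of $s$ on the induced solution. So \eqref{eq:ident} gives the required mean, and $c<1$ gives the bound on the weights.

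For the last claim, use the PTAS if $W\le1/\epsilon$. Otherwise \eqref{eq:ident} expresses $w$ as a \UA{} objective minus the constant $N/2+m$. This constant is at most $(\epsilon+o(1))\OPT$, because $\OPT\ge Wm$ and $\OPT\ge\frac12\binom N2$.
\end{proof}

For the lower bound we use the Max-3-Cut reduction of Khot, Kindler, Mossel and O'Donnell \cite{KKMO}. The term $s(C)$ is global, but it is convex in the cluster sizes and can therefore be charged to the individual long codes.

\begin{lemma}[UG]\label{lem:hard}
$\lambda_U\ge10/9$.
\end{lemma}

\begin{proof}
Let $Q$ be the Gaussian upper tail function. For $\mu=Q(h)$, let $\Gamma(\mu)$ be the probability that two standard Gaussians of correlation $-1/2$ both exceed $h$. We first show that
\begin{equation}\label{eq:gamma}
\mu^2-\Gamma(\mu)\le\mu/5 .
\end{equation}
Differentiating the bivariate tail in the correlation gives
\[
\mu^2-\Gamma(\mu)=\frac1{2\pi}\int_0^{\pi/6}e^{-h^2/(1-\sin\theta)}\,d\theta
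\le\frac1{2\pi}\int_0^{\pi/6}e^{-h^2(1+\theta)}\,d\theta\le\frac{e^{-h^2}}{12}.
\]
For $h\le0$ this is at most $\mu/6$. For $h\ge1$ the function $e^{h^2}Q(h)$ is increasing, since $-Q'/Q<h+1/h$, and $e^{-1}/12<0.031<Q(1)/5$. For $0<h<1$, apply $(1-e^{-y})/y\le e^{-y/2+y^2/24}$ with $y=\pi h^2/6$ to the second integral. This gives the bound $e^{-5h^2/4}/12$. The function $H(h)=\ln Q(h)+5h^2/4$ has $H''\ge3/2$, because $(\ln Q)''\ge-1$. Also $H(1/2)>-0.864$ and $|H'(1/2)|<0.11$. Hence $H>-0.864-0.11^2/3>\ln(5/12)$, and \eqref{eq:gamma} follows.

Take a bipartite unique game with sides $X,Y$ and labels $[R]$, in which all vertices of $Y$ have equal degree. An edge $(u,v)\in X\times Y$ is satisfied when its permutation $\sigma_{uv}$ maps the label of $v$ to that of $u$. For every $\zeta>0$ and suitable $R$, it is hard to tell value at least $1-\zeta$ from value at most $\zeta$.

Our instance has vertex set $Y\times[3]^R$ and $b=1$. Choose a random edge $(u,v)$ and an independent random edge $(u,v')$ at $u$. Choose $x,x'\in[3]^R$ uniformly subject to $x_j\ne x'_j$ for all $j$. Output $(v,x\circ\sigma_{uv})$ and $(v',x'\circ\sigma_{uv'})$. The weight $a$ of a pair of distinct vertices is the probability that it is output.

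If a labeling satisfies a $1-\zeta$ fraction of the edges, cluster each $(v,x)$ by the coordinate of $x$ that labels $v$. The three clusters have equal size, so the value is at least $4/3-2\zeta$.

Now let the game have value at most $\zeta$, and put $\epsilon=1/k$ for a large integer $k$. Merging does not decrease $s$, so at a loss of $\epsilon$ we may consider only clusterings $C_1,\dots,C_k$. Define
\[
f_{u,i}(x)=\E_v\,1_{C_i}(v,x\circ\sigma_{uv}),\qquad \mu_{u,i}=\E_x f_{u,i}(x),
\]
where $v$ is a random neighbor of $u$. Let $T$ be the random walk on a triangle, whose nontrivial eigenvalues are $-1/2$. Since $|C_i|/n=\E_u\mu_{u,i}$, Jensen's inequality gives
\begin{equation}\label{eq:sound}
\val(C)\le1+\E_u\sum_{i}\big(\mu_{u,i}^2-\langle f_{u,i},T^{\otimes R}f_{u,i}\rangle\big).
\end{equation}
By \cite[Theorem 3.1]{DMR} there are $D$ and $\delta>0$, depending only on $k$, such that every $f:[3]^R\to[0,1]$ with all degree-$D$ influences below $\delta$ satisfies $\langle f,T^{\otimes R}f\rangle\ge\Gamma(\E f)-\epsilon/k$. Call $u$ bad if some $f_{u,i}$ has a coordinate $j$ of degree-$D$ influence at least $\delta$. The sum in \eqref{eq:sound} is always at most $1$. By \eqref{eq:gamma}, it is at most $1/5+\epsilon$ unless $u$ is bad.

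Label each bad $u$ with its coordinate $j$. Influences are convex, so for at least a $\delta/2$ fraction of its neighbors $v$, the coordinate $\sigma_{uv}^{-1}(j)$ has degree-$D$ influence at least $\delta/2$ on some $1_{C_i}(v,\cdot)$. Each $v$ has at most $2kD/\delta$ such coordinates; label it with a random one. This shows that $\Pr[u\text{ bad}]\cdot\delta^2/(4kD)\le\zeta$. For small $\zeta$ we get $\Pr[u\text{ bad}]\le\epsilon$, so the optimum is at most $6/5+3\epsilon$. The ratio between the two cases tends to $(4/3)/(6/5)=10/9$.
\end{proof}

We turn to the algorithm for \UA. Fix an optimal clustering. Let $m_1\ge m_2\ge\cdots$ be its relative cluster sizes, padded with zeros, and let $A$ be the weight that it separates. Put $M_k=m_1+\dots+m_k$ and $s=\sum m_i^2$, so that $\OPT=A+bs$. Each of the next four procedures recovers $5/6$ of $A$. Lemma \ref{lem:sizes} will show that one of them also recovers $5/6$ of $bs$.

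\begin{lemma}\label{lem:cand}
For each of the four numbers
\[
\tfrac16+0.32s,\qquad \tfrac12M_2^2,\qquad \tfrac13M_3^2,\qquad \tfrac56(0.94M_1^2+0.136),
\]
there is a polynomial-time algorithm whose expected value is at least $\frac56A$ plus $b$ times that number.
\end{lemma}

\begin{proof}
Each $M_k$ is a multiple of $1/n$, so we may try all of its values and treat it as known.

\emph{The first number.} Over unit vectors with nonnegative inner products $\rho_{uv}$, maximize
\[
\frac56\sum_{\{u,v\}}a_{uv}(1-\rho_{uv})+b\Big(\frac16+\frac{0.32}{n^2}\sum_u\sum_v\rho_{uv}\Big).
\]
Assigning orthonormal vectors to the optimal clusters attains the claimed value. By \eqref{eq:P6}, the expected value of $\mathrm{FJ}_6$ is at least this objective.

\emph{The second and third numbers.} Let $k\in\{2,3\}$. Maximize $\sum a_{uv}(1-z_{uv})$ over vectors with $\|x_u\|\le1$ and numbers $z_{uv}\ge0$, subject to
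\[
\frac1n\sum_u\|x_u\|^2\ge M_k,\qquad
kz_{uv}\ge(k-1)\langle x_u,x_v\rangle+\|x_u\|^2+\|x_v\|^2-1 .
\]
The maximum is at least $A$. Indeed, send the $k$ largest optimal clusters to unit vectors with pairwise inner products $-1/(k-1)$, and all other vertices to $0$. Set $z_{uv}=1$ inside these $k$ clusters and $z_{uv}=0$ elsewhere.

To round, keep each $u$ independently with probability $\|x_u\|^2$. Apply $\mathrm{FJ}_k$ to the normalized vectors of the kept vertices, and make the other vertices singletons. The kept vertices have expected relative size at least $M_k$ and form at most $k$ clusters. By convexity, $\E s(C)\ge M_k^2/k$.

It remains to show that $\Pr[u\sim v]\le\frac16+\frac56z_{uv}$. Let $r=\|x_u\|\|x_v\|$, which we may assume is positive. Write $\langle x_u,x_v\rangle=r\rho$ and $q=2+(k-1)\rho$. Then $\Pr[u\sim v]=r^2P_k(\rho)$ and $kz_{uv}\ge rq-1$. So it suffices to prove
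\begin{equation}\label{eq:edge}
r^2P_k(\rho)\le\frac16+\frac5{6k}\max(0,rq-1)\qquad(0\le r\le1).
\end{equation}
If $q<1$, then $k=3$ and $P_3(\rho)\le P_3(-1/2)\le1/6$. Let $q\ge1$. The left side of \eqref{eq:edge} is convex in $r$ and the right side is piecewise linear, so we need only check $r=0$, $1/q$ and $1$. The case $r=0$ is trivial, and the case $r=1$ is \eqref{eq:P23}. At $r=1/q$ we need $P_k(\rho)\le q^2/6$. This follows from the case $r=1$ when $q+1\ge5/k$, which leaves only $k=2$ and $q<3/2$. There $q=2-\cos\phi$ with $0\le\phi<\pi/3$, and $P_2(\rho)=\phi/\pi$. In this range $1-\cos\phi\ge\frac92(\phi/\pi)^2$, so $q^2\ge1+9(\phi/\pi)^2\ge6\phi/\pi$.

\emph{The fourth number.} Put $\nu=0.94M_1$. Form a Max-2-SAT instance with a clause $\neg y_u\vee\neg y_v$ of weight $a_{uv}$ for each pair, and a clause $y_u$ of weight $2b\nu/n$ for each vertex. The indicator of the largest optimal cluster satisfies weight at least $A+2b\nu M_1$. The algorithm of Lewin, Livnat and Zwick \cite{LLZ}, analyzed rigorously in \cite{BHZ}, obtains at least $0.94$ times the optimum. Put the true vertices in one cluster and make the others singletons. Since $\mu^2\ge2\nu\mu-\nu^2$ for every $\mu$, the expected value is at least
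\[
0.94(A+2b\nu M_1)-b\nu^2=0.94A+0.94^2bM_1^2 .
\]
Use this clustering with probability $5/(6\cdot0.94)$. With the remaining probability, which exceeds $\frac56\cdot0.136$, use a single cluster, whose value is $b$.
\end{proof}

\begin{lemma}\label{lem:sizes}
Every nonincreasing probability vector $m$ satisfies
\[
s\le\max\{0.324,\ \ 0.94M_1^2+0.136,\ \ 0.6M_2^2,\ \ 0.4M_3^2\}.
\]
\end{lemma}

\begin{proof}
Suppose not, and put
\[
D_1=\sqrt{\frac{s-0.136}{0.94}},\qquad D_2=\min\Big(1,\sqrt{\frac s{0.6}}\Big),\qquad D_3=\min\Big(1,\sqrt{\frac s{0.4}}\Big).
\]
Then $D_1\le D_2\le D_3\le1$. The partial sums of $d=(D_1,D_2-D_1,D_3-D_2,1-D_3,0,\dots)$ dominate those of $m$. As $m$ is nonincreasing, summation by parts gives $\langle m,d\rangle\ge\langle m,m\rangle$. By Cauchy--Schwarz, $\|d\|^2\ge s$. On the other hand,
\[
\|d\|^2-s=\frac{0.06s-0.136}{0.94}+(D_2-D_1)^2+(D_3-D_2)^2+(1-D_3)^2 .
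\]
View this as a function of $\sqrt s$, and split the range at $s=0.324,\ 0.4,\ 0.6,\ 1$. On each piece $D_1$ is concave and $D_2,D_3$ are affine, so the function is convex. At the four endpoints, $\|d\|^2$ is less than $0.321$, $0.397$, $0.583$ and $0.921$, respectively. Hence $\|d\|^2<s$ throughout, a contradiction.
\end{proof}

For a set such as $\{-W,-1,1\}$, the light pairs form an arbitrary dense instance, and their contribution is no longer a function of the cluster sizes. We need a different argument.

\medskip
\noindent{\bf Intuition Behind the Proof.} {\em We perturb an optimal scheme for the general problem, without knowing what it is. By \eqref{eq:series}, such a scheme can be tight on a negative pair only at $\rho=0$ or $\rho=1$. We show that it can be tight on a positive pair only when $\rho$ is well above $1/2$. In a decorrelated solution, the two ends of such a positive pair typically have the same majority label. The ends of a pair with $\rho=0$ never do. Clustering by majority labels is therefore perfect on the pairs that matter, and it pays to use it with a small probability.}
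\medskip

The next lemma extracts an optimal scheme from Raghavendra's theorem \cite{Rag}. It is a form of the generic rounding of Raghavendra and Steurer \cite{RS}, and its first step parallels \cite[Section 5]{GM}. Put $\tau=1/\lambda^*$. Under (UG), Theorem \ref{thm:GM} gives $0.7818\le\tau\le0.802$.

\begin{lemma}[UG]\label{lem:scheme}
For every $0<t<\tau$ there is a Gaussian scheme with $p(0)=1-t$ and $p(\rho)\ge t\rho$ on $[0,1]$.
\end{lemma}

\begin{proof}
Consider an instance in which a pair may carry both a positive and a negative edge. This does not change $\lambda^*$, since cancelling such edges subtracts the same constant from every clustering. Take unit vectors with $\rho_{uv}=\langle x_u,x_v\rangle\ge0$ on every edge. Let $B$ be the weighted sum of $\rho_{uv}$ over positive edges and $1-\rho_{uv}$ over negative edges. We claim that $\OPT\ge\tau B$.

Raghavendra's theorem says that, under (UG), the threshold of a Max-CSP over a fixed alphabet is at least the integrality gap of its basic SDP. That SDP asks for a vector for each vertex and label, with inner products that agree on each edge with a distribution on pairs of labels. For the problem with $k$ clusters, take
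\[
y_{u,i}=\tfrac1k\,y_0\ \oplus\ \tfrac1{\sqrt k}\,x_u\otimes(e_i-\tfrac1k\mathbf 1),
\]
where $y_0$ is a unit vector. Then $\sum_iy_{u,i}=y_0$ and $\langle y_{u,i},y_{v,j}\rangle=\rho_{uv}1_{i=j}/k+(1-\rho_{uv})/k^2$. This solution is feasible and has value at least $(1-1/k)B$. By merging, the problem with $k$ clusters has threshold at most $\lambda^*/(1-1/k)$. Letting $k\to\infty$ proves the claim.

The claim holds for all edge weights. By linear programming duality, every finite set of unit vectors therefore has a random clustering with
\begin{equation}\label{eq:dual}
\Pr[x\sim y]\ge\tau\langle x,y\rangle,\quad \Pr[x\not\sim y]\ge\tau(1-\langle x,y\rangle)\quad\text{whenever }\langle x,y\rangle\ge0 .
\end{equation}
Apply this to the vectors $(\sqrt{1-4\epsilon}\,x,\sqrt{4\epsilon})$, where $x$ ranges over a finite $\epsilon$-net of the unit sphere in $\mathbb R^d$. Partition $\mathbb R^d$ by assigning $z$ to the cluster of the net point nearest to $z/\|z\|$.

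Take $d$ so large that, for every $\rho\in[0,1]$, the cosine between two $\rho$-correlated Gaussian vectors is within $\epsilon$ of $\rho$ with probability at least $1-\epsilon$. In that event the two lifted net points have an inner product that is nonnegative and within $11\epsilon$ of $\rho$. By \eqref{eq:dual}, the collision function $\tilde p$ satisfies $\tilde p(\rho)\ge\tau\rho-12\epsilon$ and $1-\tilde p(0)\ge\tau-12\epsilon$.

Choose $\epsilon$ with $t(1+12\epsilon)\le\tau-12\epsilon$. Use this scheme with probability $t/(1-\tilde p(0))$, and the partition with one cell otherwise. Then $p(0)=1-t$ and
\[
1-p(\rho)\le\frac{t}{\tau-12\epsilon}(1+12\epsilon-\tau\rho)\le1-t\rho.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:slack}
Let $0.78\le t\le0.802$. Every Gaussian scheme with $p(0)=1-t$ and $p(\rho)\ge t\rho$ on $[0,1]$ also satisfies
\begin{align}
1-p(\rho)&\ge t(1-\rho)+0.146\,\rho(1-\rho) &&(0\le\rho\le1),\label{eq:neg}\\
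p(\rho)&\ge t\rho+0.0019 &&(0\le\rho\le0.512).\label{eq:pos}
\end{align}
\end{lemma}

\begin{proof}
Put $G(\rho)=1-\sum_{j\ge1}(p_j/t)\rho^{j-1}$, so that
\[
1-p(\rho)=t\big(1-\rho+\rho G(\rho)\big).
\]
By \eqref{eq:series}, $G$ is concave and nonincreasing on $[0,1]$, with $G(1)=0$. The hypothesis says that $\rho G(\rho)\le\Lambda$, where $\Lambda=(1-t)/t<0.283$.

Let $\rho_0=\cos(\pi/8)$. For independent standard Gaussian vectors $z,z'$, consider the points $z\cos(j\pi/8)+z'\sin(j\pi/8)$, $j=0,\dots,4$. If a partition separates the first from the last, it separates two consecutive ones (this is the subadditivity argument of \cite{KO}). Thus $t\le4(1-p(\rho_0))$, which gives $G(\rho_0)\ge1-3/(4\rho_0)>0.188$. Hence $G(\rho)\ge(1-\rho)G(0)\ge0.188(1-\rho)$, and \eqref{eq:neg} follows.

Let $y=1.76$, and let $g(\rho)=\Lambda(2y-y^2\rho)$ be the tangent to $\Lambda/\rho$ at $1/y$. Then $G(1/y)\le g(1/y)$, whereas $g(\rho_0)<0.659\Lambda<0.188<G(\rho_0)$. Since $G-g$ is concave and $1/y<\rho_0$, we have $G\le g$ on $[0,1/y]$. For $\rho\le0.512<1/y$ it follows that
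\[
p(\rho)-t\rho=1-t-t\rho G(\rho)\ge(1-t)(1-y\rho)^2\ge0.198\cdot0.0988^2>0.0019.\qedhere
\]
\end{proof}

\begin{lemma}[UG]\label{lem:gain}
Fix $K\ge1$. On instances in which every positive weight is at most $K$ times the smallest absolute weight of a pair, \MA{} has threshold at most $\lambda^*-10^{-3}$.
\end{lemma}

\begin{proof}
Fix $t\in[0.78,\tau)$ and a scheme from Lemma \ref{lem:scheme}. The scheme does not depend on the input and is built into the algorithm. Put $\xi=1/300$ and $\eta=0.012$. Compute a decorrelated solution. With probability $1-\xi$, apply the scheme to its vectors. With probability $\xi$, apply the following \emph{majority rule}. Draw $\theta$ uniformly from $[\frac12,\frac12+\eta]$, form the cluster $\{u:\pi_u(i)>\theta\}$ for each label $i$, and make the remaining vertices singletons.

We compare the probability that a pair agrees with $t'$ times its credit, where $t'=(1-\xi)t+\xi$. Call the amount by which the scheme exceeds $t$ times the credit its \emph{surplus}; this is never negative. Call the amount by which the majority rule falls below the full credit its \emph{deficit}. We must compare $1-\xi$ times the surplus with $\xi$ times the deficit. Write $\rho=\rho_{uv}$.

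\emph{Negative pairs.} If the majority rule joins $u$ and $v$ under label $i$, then $\rho\ge\pi_u(i)+\pi_v(i)-1>2\theta-1$. So it joins them with some probability $J\le\rho/(2\eta)$. The deficit is
\[
J-\rho\le J(1-\rho)\le\rho(1-\rho)/(2\eta).
\]
The surplus \eqref{eq:neg} covers this, because $\xi/(2\eta)<0.139<0.146(1-\xi)$.

\emph{Positive pairs with $\rho\le0.512$.} The deficit is at most $0.512$. The surplus \eqref{eq:pos} covers this, because $0.512\,\xi<0.0018<0.0019(1-\xi)$.

\emph{Positive pairs with $\rho>0.512=\frac12+\eta$.} Suppose that $\theta<\langle\pi_u,\pi_v\rangle$. Then the largest entries $\alpha$ of $\pi_u$ and $\beta$ of $\pi_v$ both exceed $\theta$. If they belonged to different labels, we would have
\[
\langle\pi_u,\pi_v\rangle\le(1-\alpha)\beta+\alpha(1-\beta)\le\tfrac12,
\]
which is impossible. So the majority rule joins $u$ and $v$. Since $\langle\pi_u,\pi_v\rangle>\frac12+\eta-\Delta_{uv}$, the deficit is at most $\Delta_{uv}/\eta$.

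Thus each pair agrees with probability at least $t'$ times its credit, apart from an error of at most $\xi\Delta_{uv}/\eta\le\Delta_{uv}$ on positive pairs. When the total absolute weight is $1$, every positive weight is at most $K/\binom n2$. The errors therefore total at most $K\epsilon$, and the expected value is at least $t'((1-1/k)\OPT-\epsilon)-K\epsilon$.

Recall that $\OPT\ge1/2$, and let $k\to\infty$, $\epsilon\to0$ and $t\to\tau$. The threshold is then at most $1/\tau'$, where $\tau'=\tau+(1-\tau)/300$. Finally,
\[
\frac1\tau-\frac1{\tau'}=\frac{1-\tau}{300\,\tau\tau'}\ge\frac{0.198}{300\cdot0.802\cdot0.803}>10^{-3}.\qedhere
\]
\end{proof}

We can now state the two theorems.

\begin{theorem}\label{thm:two}
For every $W=W(n)\ge1$ and every fixed $\epsilon>0$, $\{-W,1\}$-\MA{} has a randomized polynomial-time $(6/5+\epsilon)$-approximation. The sets $\{-n^c,1\}$ with rational $0<c<1$ all have threshold $\lambda_U$. Under (UG),
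\[
1<\frac{10}9\le\lambda_U\le\frac65<1.246<\lambda^* .
\]
\end{theorem}

\begin{proof}
If $s\le0.324$, then $\frac16+0.32s\ge\frac56s$. Otherwise, by Lemma \ref{lem:sizes}, one of the other three numbers in Lemma \ref{lem:cand} is at least $\frac56s$. The best of the four clusterings thus has expected value at least $\frac56(A+bs)$, so $\lambda_U\le6/5$. The rest follows from Lemmas \ref{lem:blow} and \ref{lem:hard} and Theorem \ref{thm:GM}.
\end{proof}

\begin{theorem}\label{thm:class}
Let $\cS$ be admissible.
\begin{enumerate}
\item If $\cS$ has no heavy weight, then $\lambda(\cS)=1$.
\item If $\cS$ has heavy weights and all of them are negative, then under (UG), $10/9\le\lambda(\cS)\le\lambda^*-10^{-3}$.
\item If $\cS$ has heavy weights of both signs, then $\lambda(\cS)=\lambda^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case all absolute weights are within a constant factor of each other, so the PTAS applies. In the second case every positive weight is light. Lemmas \ref{lem:blow}(b) and \ref{lem:hard} then give the lower bound, and Lemma \ref{lem:gain} gives the upper bound. The third case is Lemma \ref{lem:blow}(a).
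\end{proof}

\end{document}
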